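# Run-Off Election: A Short Proof of the Certificate against Data Poisoning Attacks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ensemble defenses against data poisoning limit the number of base models that one training sample can reach. Run-Off Election (ROE), due to Rezaei et al. (2023), combines such models by a two-round vote and certifies the outcome. Its published analysis reduces the problem to two kinds of certificate, which are then established for two ensembles through four case analyses. In this work, we prove the same guarantee with no case analysis of the adversary's moves. The reduction follows by looking at one class, the strongest challenger after poisoning. All four certificates follow from one inequality, because a sum of vote gaps is, up to a constant, a sum of nonnegative weights. As a by-product, the dynamic program in the original certificate has a closed form.

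## 1 Introduction

A model trained on data from untrusted sources can be steered by an adversary who inserts or deletes a few samples. A *certified* defense answers this threat by attaching a number to each prediction and proving that fewer edits than that number cannot change it.

Deep Partition Aggregation (DPA; Levine & Feizi, 2021) and Finite Aggregation (FA; Wang et al., 2022) obtain such guarantees from a plurality vote among models trained on parts of the data. Rezaei et al. (2023) added a run-off between the two leading classes. Their main theorem (Theorem 3.4 there) builds a certificate for the run-off from *1v1* and *2v1* certificates, which bound the cost of making one class, or two classes at once, overtake another. Their Lemmas 3.5–3.8 supply these bounds for DPA and FA.

In this work, we give a short, self-contained proof of that theorem and of the four bounds.

**Technical challenges of proving the certificate.** The original proof follows the adversary. It separates attacks by round, and for each bound it lists every way in which a vote can change. We avoid this with two observations.

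1. After poisoning, only the best-placed rival of the original winner can meet it in the run-off. The theorem follows by reading its hypothesis at this rival.
2. The lead of a class over a set of rivals is a constant plus a sum of nonnegative weights, one per model. An attack can remove at most the weight of the models it reaches, so we never need to know how they vote afterwards.

**Contributions.**

1. We prove the ROE theorem for arbitrary ensembles in one paragraph, without cases.
2. We derive the 1v1 and 2v1 certificates of DPA and FA from a single inequality, and solve the dynamic program used for DPA.
3. We show that, of two variants of the FA formula in the original paper, only the one in its appendix is always valid.

### 1.1 Related work

The defense, the theorem and the certificate formulas are due to Rezaei et al. (2023), as is the idea of adding two gaps, which they use for FA. The weight for a single rival, and its summation over buckets, appear in Wang et al. (2022, Theorem 2). Our Lemma 4 extends their argument to a set of rivals. Rewriting a linear condition on tallies as a nonnegative score per ballot is also standard in election auditing (Stark, 2020; Blom et al., 2021).

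The closest later analysis that we know is that of Hammoudeh & Lowd (2023), who transfer ROE to partitions of the features. They keep the split by rounds and the dynamic program, with a modified base case.

In social choice, ROE is known as plurality with runoff, and Xia (2012) studies the computation of its margin of victory. Bounds on this margin in terms of first-round scores and pairwise margins appear in Dey (2017, Lemma 5.8), which also uses a sum of two gaps, and in Hillebrand et al. (2026, Lemma A.2). These bounds count changed voters and do not treat overlapping training sets. Our proofs rely on none of the results above.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$ and $u_+=\max\{0,u\}$. A minimum over the empty set is $\infty$. The classes form a finite set $\mathcal C$ of at least two integers. A test sample is fixed throughout. Training is deterministic, and each trained model gives pairwise distinct scores (logits) to the classes.

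**Threat model.** The adversary replaces the clean training set $D$ by a set $D'$. Its cost is $d_{\rm sym}(D,D')$, the size of their symmetric difference. Unless stated otherwise, quantities are computed on $D$, and a prime marks their value on $D'$.

## 3 Proposed analysis: weighted votes

We first recall the election and the ensembles, and then state the results. All proofs are in Appendix B.

### 3.1 Run-Off Election

There are $n$ models, and ties go to the smaller class.

- **Round 1.** Model $i$ votes for its highest-scoring class $f_i$. The two classes with the most votes are the *finalists*.
- **Round 2.** Every model votes for the finalist it scores higher, and the winner is the prediction.

Let $w$ be the prediction on $D$ and let $s$ be the other finalist on $D$. For $c\ne w$, let $g_i^c$ be whichever of $w$ and $c$ model $i$ scores higher. A *vote family* $y=(y_i)_{i\in[n]}$ is either $f$ or one of the $g^c$. The votes depend on the training set, while $w$ and $s$ stay fixed.

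### 3.2 Choice of ensemble

The main theorem holds for any ensemble. The explicit certificates concern *bucketed* ensembles. Here a fixed hash function places each sample in one bucket, and bucket $b$ *feeds* a fixed set of models $h_{\rm spr}(b)\subseteq[n]$. A model is trained only on the buckets that feed it.

**DPA+ROE.** There are $k$ buckets and $k$ models, and $h_{\rm spr}(b)=\{b\}$. This includes the boosted variant DPA\*, which changes only the base learner.

**FA+ROE.** There are $kd$ buckets and $kd$ models, and each bucket feeds $d$ models.

### 3.3 Calculating certificate

**Definition 1 (gap).** For a vote family $y$, let $N_a$ be the number of votes for $a$, and put
$$\operatorname{gap}(a,c)=N_a-N_c+\mathbb 1[c>a].$$
Class $a$ *beats* class $c$ if $\operatorname{gap}(a,c)>0$.

Thus "beats" is the strict total order that sorts the classes by votes and breaks ties as the election does. In particular, no class beats itself.

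**Definition 2 (certificate).** Fix a vote family $y$. A number $r$ is a *certificate for $a$ against $S\subseteq\mathcal C$* if, on every $D'$ with $d_{\rm sym}(D,D')<r$, the class $a$ beats at least one class of $S$. It is a *1v1 certificate*, written $\mathtt{Certv1}(y;a,c)$, if $S=\{c\}$. It is a *2v1 certificate*, written $\mathtt{Certv2}(y;a,c_1,c_2)$, if $S=\{c_1,c_2\}$ with $c_1\ne c_2$.

**Theorem 3 (ROE prediction certificate; Rezaei et al., 2023).** *Take any ensemble and any 1v1 and 2v1 certificates for it, and set*
$$\mathtt{Cert}^{\rm R1}=\min_{\substack{c_1,c_2\ne w\\ c_1\ne c_2}}\mathtt{Certv2}(f;w,c_1,c_2),$$
$$\mathtt{Cert}^{\rm R2}=\min_{c\ne w}\ \max\{\mathtt{Certv1}(f;s,c),\ \mathtt{Certv1}(g^c;w,c)\}.$$
*Then ROE predicts $w$ on every $D'$ with $d_{\rm sym}(D,D')<\min\{\mathtt{Cert}^{\rm R1},\mathtt{Cert}^{\rm R2}\}$.*

**Weights.** It remains to supply the certificates. Fix a bucketed ensemble, a vote family $y$, a class $a$ and a set of classes $S$. Define the *weight* of a vote for $z$ and the *power* of a bucket $b$ by
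$$p(z)=1+|S|\,\mathbb 1[z=a]-\mathbb 1[z\in S],\qquad \operatorname{pw}_b(a,S)=\sum_{i\in h_{\rm spr}(b)}p(y_i).$$
Note that $0\le p\le|S|+1$.

**Lemma 4 (weight bound).** *Let $B$ be the set of buckets in which $D$ and $D'$ differ, so that $|B|\le d_{\rm sym}(D,D')$. If $a$ beats no class of $S$ on $D'$, then*
$$\sum_{c\in S}\operatorname{gap}(a,c)\le\sum_{b\in B}\operatorname{pw}_b(a,S).$$

**Certificate for DPA+ROE.** The original 2v1 certificate uses the following symmetric table, indexed by integers $i,j\ge0$:
$$\operatorname{dp}[i,j]=\begin{cases}\lceil\max\{i,j\}/2\rceil&\text{if }\min\{i,j\}\le1,\\ 1+\min\{\operatorname{dp}[i-2,j-1],\operatorname{dp}[i-1,j-2]\}&\text{otherwise.}\end{cases}$$

**Lemma 5 (DPA+ROE certificates).** *For DPA, one may take*
$$\mathtt{Certv1}(y;a,c)=\lceil\operatorname{gap}(a,c)_+/2\rceil,$$
$$\mathtt{Certv2}(y;a,c_1,c_2)=\operatorname{dp}[\operatorname{gap}(a,c_1)_+,\operatorname{gap}(a,c_2)_+].$$

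**Certificate for FA+ROE.** Let $T(a,S)$ be the least number of buckets whose powers $\operatorname{pw}_b(a,S)$ add up to at least $\sum_{c\in S}\operatorname{gap}(a,c)$. It is found by taking the largest powers first.

**Lemma 6 (FA+ROE certificates).** *For FA, and for any other bucketed ensemble, one may take*
$$\mathtt{Certv1}(y;a,c)=T(a,\{c\}),$$
$$\mathtt{Certv2}(y;a,c_1,c_2)=\max\{T(a,\{c_1\}),\,T(a,\{c_2\}),\,T(a,\{c_1,c_2\})\}.$$

When $a\notin S$, a vote weighs $|S|+1$ if it is for $a$, $0$ if it is for a class of $S$, and $1$ otherwise. For $|S|=1$ and $|S|=2$, our powers are therefore exactly the quantities $\operatorname{pw}_b$ and $\operatorname{pw}_b^+$ of the original paper.

## 4 Evaluation

In this section, we compare our statements and proofs with those of Rezaei et al. (2023).

### 4.1 Statements

The original text can be read in two ways at three points. Each time we follow the reading used in its proofs.

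1. Its Definition 3.3 asks that $a$ beat *both* rivals, whereas its proofs use *at least one*. A certificate in the first sense is also one in the second, so Theorem 3 covers both. The 2v1 formulas need the second sense: $\operatorname{dp}[2,2]=2$, yet one changed vote can close a gap of $2$.
2. Its main text does not require $c_1\ne c_2$ in $\mathtt{Cert}^{\rm R1}$. Admitting more pairs can only lower the minimum, so this reading is also covered.
3. For FA, its main text adds the positive parts of the two gaps, while its appendix adds the signed gaps, as we do. The two agree whenever $w$ leads Round 1. Otherwise the positive-part formula can fail, as Appendix A shows.

### 4.2 Proofs

| Step | Rezaei et al. (2023) | This paper |
|---|---|---|
| Reduction | Two attack strategies, the second in two parts | One challenger, no cases |
| Effect of changed votes | Four lists of 7, 13, 7 and 13 cases | One chain of inequalities |
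| Auxiliary lemmas | Three | One, the same chain |
| DPA table | Induction over the adversary's moves | Induction on integers |

The original reduction is already fairly short and rests on the same facts about run-offs as ours. Most of the saving comes from Lemma 4.

The argument also makes the table unnecessary in practice, since (Appendix B.3)
$$\operatorname{dp}[i,j]=\left\lceil\max\left\{\frac i2,\ \frac j2,\ \frac{i+j}3\right\}\right\rceil.\tag{1}$$

## 5 Conclusion

In this paper, we proved the ROE certificate from one choice of challenger and one inequality for nonnegative weights. The dynamic program for DPA and the duality argument for FA turn out to use the same three constraints: one for each rival and one for the pair. Lemma 4 allows any number of rivals, so it may also be useful for the elections with more rounds that Rezaei et al. suggest.

## A Effect of taking positive parts in FA

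This example supports Section 4.1 and is not used in the proofs.

Take classes $1,2,3$, let $k=10$ and $d=3$, and let $h_{\rm spr}(b)=\{b,b+1,b+2\}$ modulo $30$. In cyclic order, the Round 1 votes are seven blocks $(1,3,2)$ followed by three blocks $(1,2,2)$. Every model that does not vote for class $1$ ranks it second. Let $D$ have one sample per bucket. The models are then trained on distinct triples, so a single deterministic learner can produce these rankings and vote for class $3$ on every other training set.

The tallies are $(10,13,7)$, and class $1$ wins the run-off against class $2$ by $17$ to $13$. Each bucket feeds exactly one voter for class $1$ and at most one voter for class $3$.

- In Round 1, $\operatorname{gap}(1,2)=-2$ and $\operatorname{gap}(1,3)=4$. Their positive parts add up to $4$, and every bucket has power $3$ against $\{2,3\}$. The positive-part formula therefore gives $\mathtt{Cert}^{\rm R1}\ge2$.
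- For $g^2$ the gap is $5$ and all powers are at most $4$. For $g^3$ the gap is $17$ and all powers are at most $6$. Hence $\mathtt{Cert}^{\rm R2}\ge2$.

Now delete the sample in a bucket that feeds a block $(1,2,2)$. The tallies become $(9,11,10)$, so one deletion eliminates class $1$. Lemma 6 gives the correct value, $1$. This example concerns the printed formula only, and we make no claim about the original experiments.

## B Proofs

### B.1 Preliminaries: proof of Lemma 4

Summing the weights over all models gives
$$\sum_{i=1}^n p(y_i)=n+\sum_{c\in S}(N_a-N_c).$$
So the total weight and the sum of the gaps differ by a constant that does not depend on the training set. Let $I=\bigcup_{b\in B}h_{\rm spr}(b)$. Models outside $I$ keep their training data, and hence their votes. Therefore
$$
\begin{aligned}
\sum_{c\in S}\operatorname{gap}(a,c)
&\le\sum_{c\in S}\bigl(\operatorname{gap}(a,c)-\operatorname{gap}'(a,c)\bigr)
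=\sum_{i\in I}\bigl(p(y_i)-p(y_i')\bigr)\\
&\le\sum_{i\in I}p(y_i)
\le\sum_{b\in B}\operatorname{pw}_b(a,S).
\end{aligned}
$$
The first inequality is the hypothesis $\operatorname{gap}'(a,c)\le0$, and the other two use $p\ge0$. ∎

### B.2 Proof of Theorem 3

Let $t=d_{\rm sym}(D,D')$ and hold the election on $D'$. Let $c$ be the best-placed class other than $w$ in Round 1. Since $t<\mathtt{Cert}^{\rm R1}$, no two classes both beat $w$, so the finalists are $w$ and $c$. Since $s\ne w$, the choice of $c$ means that $s$ does not beat $c$. Hence
$$\mathtt{Certv1}(f;s,c)\le t<\mathtt{Cert}^{\rm R2}\le\max\{\mathtt{Certv1}(f;s,c),\ \mathtt{Certv1}(g^c;w,c)\}.$$
This forces $t<\mathtt{Certv1}(g^c;w,c)$, so $w$ wins Round 2. ∎

### B.3 DPA+ROE: proof of Lemma 5

Suppose that $a$ beats none of the given rivals on $D'$, and let $t=d_{\rm sym}(D,D')$. We must show that the stated value is at most $t$.

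Each bucket feeds one model, so the right side of Lemma 4 is at most $(|S|+1)t$. For one rival this gives $\operatorname{gap}(a,c)\le2t$, which proves the 1v1 claim.

For two rivals, apply it to $\{c_1\}$, $\{c_2\}$ and $\{c_1,c_2\}$. The two gaps $i,j$ then satisfy
$$i\le2t,\qquad j\le2t,\qquad i+j\le3t.\tag{2}$$
So do their positive parts, because $i_++j_+=\max\{0,i,j,i+j\}$.

It remains to check that (2) implies $\operatorname{dp}[i,j]\le t$ for all integers $i,j,t\ge0$. We use induction on $t$, and assume $i\ge j$ by symmetry. If $j\le1$, which includes the case $t=0$, then $\operatorname{dp}[i,j]=\lceil i/2\rceil\le t$. Otherwise $j\le3t/2<2t$, so $(i-2,j-1,t-1)$ also satisfies (2), and $\operatorname{dp}[i,j]\le1+\operatorname{dp}[i-2,j-1]\le t$. ∎

*Remark (not needed for the certificate).* Conversely, (2) holds with $t=\operatorname{dp}[i,j]$. In a base case with $i\ge j$, we have $i\le2t$ and $j\le t$. Each recursive step adds $(2,1,1)$ or $(1,2,1)$ to $(i,j,t)$, which preserves (2). So $\operatorname{dp}[i,j]$ is the least integer $t$ satisfying (2), which is formula (1).

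### B.4 FA+ROE: proof of Lemma 6

Suppose that $a$ beats none of the given rivals on $D'$. Then Lemma 4 applies to every subset $S$ of these rivals, and gives $T(a,S)\le|B|\le d_{\rm sym}(D,D')$. So the stated value is at most $d_{\rm sym}(D,D')$, as required. ∎
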